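\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ee}{\mathrm e}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ran}{Ran}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

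\title[Sharp dissipation rates for observability]{Sharp dissipation rates for the
Lebeau-Robbiano strategy in non-autonomous observation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Evolution family, final-state observability, uncertainty principle,
dissipation estimate, observability constant}
\subjclass[2020]{Primary 93B07; Secondary 47D06, 93B28}

\begin{document}

\begin{abstract}
We characterize the monotone dissipation rates that, combined with an uncertainty
principle, guarantee final-state observability from time sets of positive measure for
all exponentially bounded evolution families on Banach spaces with bounded observation.
For every other such rate there is a contraction semigroup on a Hilbert space that
satisfies both estimates and is observable in no time. For two natural families of rates
the criterion becomes an integral test. For power rates we find the best exponential
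constant in the observability cost that is valid for the whole class.
\end{abstract}
\maketitle

\section{Introduction}

A final-state observability estimate bounds the state of a system at time $T$ by what
has been observed of it before. The method going back to Lebeau and Robbiano \cite{LR}
derives such an estimate from an \emph{uncertainty principle} for low frequencies and a
\emph{dissipation estimate} for high ones. Abstract versions were given in \cite{Miller}
for semigroups and in \cite{BEP,BGST} for evolution families. Gabel and Seelmann
\cite[Theorem~2.2]{GS} merged the latter two. They work in Banach spaces and observe on
any time set $E$ of positive measure. Their uncertainty principle costs
$\exp(d_1\mu^{\gamma_1})$ at frequency $\mu$, and their dissipation estimate gains
$\exp(-d_3\mu^{\gamma_2}(t-s)^{\gamma_3})$ with $\gamma_2>\gamma_1$, up to a factor that
may blow up polynomially as $t-s\to0$. Sufficient conditions beyond powers are known for
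autonomous problems in Hilbert spaces, see \cite{DM,Xie} and the discussion below.

In this note we keep the setting of \cite{GS} and determine which rates suffice. For
dissipation rates that are monotone in the frequency and in $t-s$ and give no gain as
$t-s\to0$, Theorem~\ref{thm:main} provides a necessary and sufficient condition for all
systems with that rate to be observable. It shows that $\gamma_2>\gamma_1$ can be
replaced by a Dini condition. If instead $\gamma_2>\gamma_1$ is kept, the blow-up factor
only needs to have an integrable triple logarithm. Neither condition can be weakened.
Under the original assumptions, we bound the observability constant for every $E$ in
terms of $\abs E$, with an exponential constant that is optimal for this class of systems.

\section{Lebeau-Robbiano strategy with general dissipation rates}

We work in the framework of \cite{GS}.

\begin{hypo}\label{hyp}
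The spaces $X$ and $Y$ are Banach spaces, $T>0$, and $E\subseteq[0,T]$ is measurable
with $\abs E>0$. The operators $U(t,s)\in\cL(X)$, $0\le s\le t\le T$, satisfy
\[
 U(s,s)=\id,\qquad U(t,s)U(s,s')=U(t,s'),\qquad \norm{U(t,s)}\le M\ee^{\omega(t-s)}
\]
for $0\le s'\le s\le t\le T$, with some $M\ge1$ and $\omega\ge0$. The map
$C\colon[0,T]\to\cL(X,Y)$ satisfies $\norm{C(t)}\le\norm C_{E,\infty}<\infty$ for almost
every $t\in E$, and $t\mapsto\norm{C(t)U(t,0)x_0}$ is measurable for each $x_0\in X$.
\end{hypo}

A \emph{dissipation rate} is a function $\Theta\colon(0,\infty)^2\to\RR$ that is
nondecreasing in each variable and satisfies
$\lim_{\delta\downarrow0}\Theta(\lambda,\delta)\le0$ for every $\lambda>0$. A system as
in Hypothesis~\ref{hyp} \emph{has rate $\Theta$} if there are operators
$(P_\lambda)_{\lambda>0}$ in $\cL(X)$ and constants $d_0>0$, $d_2\ge1$ such that for
every $\lambda>0$
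\begin{equation}\label{UCP}\tag{UCP}
 \text{for a.e.\ }t\in E\text{ and all }x\in X\colon\quad
 \norm{P_\lambda x}\le d_0\ee^{\lambda}\norm{C(t)P_\lambda x}
\end{equation}
and
\begin{equation}\label{DE}\tag{DE}
 \text{for all }0\le s<t\le T\colon\quad
 \norm{(\id-P_\lambda)U(t,s)}\le d_2\ee^{-\Theta(\lambda,t-s)}.
\end{equation}
The factor $\ee^\lambda$ only fixes the labelling of the family $(P_\lambda)$, see
Remark~\ref{rem:ext}. For $r\in(0,\infty]$ we are interested in the estimate
\begin{equation}\label{OBS}\tag{OBS}
 \norm{U(T,0)x_0}\le C_\obs\,\norm[\big]{\,\norm{C(\cdot)U(\cdot,0)x_0}_Y}_{L^r(E)}
 \quad\text{for all }x_0\in X.
\end{equation}
We use the conventions $1/\infty=0$ and $\log_+=\max\{\log,0\}$.

Our counterexamples belong to a much smaller class. In a \emph{model system} with rate
$\Theta$, the space $X=Y$ is a separable Hilbert space, $U(t,s)=S(t-s)$ for a strongly
continuous contraction semigroup $S$, the operator $C(t)=C$ is a fixed contraction, and
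the $P_\lambda$ are orthogonal projections. Moreover, \eqref{UCP} and \eqref{DE} hold
for all $T>0$ with the same constants.

\begin{thm}\label{thm:main}
For a dissipation rate $\Theta$ the following are equivalent.
\begin{enumerate}
\item[(a)] Every system that satisfies Hypothesis~\ref{hyp} and has rate $\Theta$
satisfies \eqref{OBS} for every $r\in(0,\infty]$.
\item[(b)] Every model system with rate $\Theta$ satisfies \eqref{OBS} with $E=[0,T]$
and $r=\infty$ for at least one $T>0$.
\item[(c)] There are sequences $(\lambda_n)_{n\ge0}$ and $(\delta_n)_{n\ge0}$ in
$(0,\infty)$ with
\begin{equation}\label{LR}\tag{LR}
 \sum_{n=0}^\infty\delta_n<\infty
 \qquad\text{and}\qquad
 \lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}
 \bigl(\Theta(\lambda_k,\delta_k)-\lambda_{k+1}\bigr)=\infty.
\end{equation}
\end{enumerate}
\end{thm}

We call $\Theta$ \emph{admissible} if these statements hold. In particular, \eqref{UCP}
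and \eqref{DE} alone guarantee observability either from all time sets of positive
measure or from no interval, however long. Upper and lower bounds on $C_\obs$ for a
general rate are given in Proposition~\ref{prop:bounds}.

The next result evaluates \eqref{LR} when the powers in the dissipation estimate of
\cite{GS} are replaced by monotone functions.

\begin{thm}\label{thm:tests}
\textup{(1)} Let $\Psi\colon(0,\infty)\to(0,\infty)$ be nondecreasing, $\gamma_3>0$, and
$\gamma_4\ge0$. If $\gamma_4>0$, assume that $\log\Psi(\lambda)=o(\lambda)$ as
$\lambda\to\infty$. Then
$\Theta(\lambda,\delta)=\Psi(\lambda)\delta^{\gamma_3}-\gamma_4\log_+(1/\delta)$ is
admissible if and only if
\begin{equation}\label{eq:dini}
 \int_1^\infty\inf_{1\le\lambda\le z}w(\lambda)\dd z<\infty,
 \qquad\text{where}\quad
 w(\lambda)\coloneqq\frac1\lambda\Bigl(\frac{\lambda}{\Psi(\lambda)}\Bigr)^{1/\gamma_3}.
\end{equation}

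\textup{(2)} Let $p>1$, let $g\colon(0,\infty)\to(0,\infty)$ be nondecreasing with
$g(0+)=0$, and let $B\colon(0,\infty)\to[1,\infty)$ be nonincreasing. Then
$\Theta(\lambda,\delta)=\lambda^pg(\delta)-\log B(\delta)$ is admissible if and only if
\begin{equation}\label{eq:loglog}
 \int_0^1\log\log\Bigl(\ee+\frac1{g(\delta)}+\log B(\delta)\Bigr)\dd\delta<\infty.
\end{equation}
\end{thm}

If $w$ is nonincreasing, which is automatic for $\gamma_3\ge1$, then \eqref{eq:dini}
just says that $w$ is integrable at infinity. For instance,
$\Psi(\lambda)=\lambda\log^\beta(\ee+\lambda)$ with $\beta\ge0$ is allowed exactly for
$\beta>\gamma_3$. In part (2), the blow-up factor $B(\delta)=\exp\exp\exp(\delta^{-a})$
and the time factor $g(\delta)=\exp(-\exp(\delta^{-a}))$ with $a>0$ are allowed exactly
for $a<1$.

Now consider the assumptions of \cite[Theorem~2.2]{GS}. There, the factors in
\eqref{UCP} and \eqref{DE} are
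\[
 d_0\ee^{d_1\mu^{\gamma_1}}
 \qquad\text{and}\qquad
 d_2\max\{1,(t-s)^{-\gamma_4}\}\,\ee^{-d_3\mu^{\gamma_2}(t-s)^{\gamma_3}},\qquad\mu>0,
\]
with $d_1,d_3,\gamma_3>0$, $\gamma_2>\gamma_1>0$, and $\gamma_4\ge0$. In terms of
$\lambda=d_1\mu^{\gamma_1}$, this is the rate
\begin{equation}\label{eq:power}
 \Theta(\lambda,\delta)=b\lambda^p\delta^{\gamma_3}-\gamma_4\log_+(1/\delta),
 \qquad p\coloneqq\frac{\gamma_2}{\gamma_1}>1,\quad b\coloneqq\frac{d_3}{d_1^p}.
\end{equation}

\begin{thm}\label{thm:power}
Let $\Theta$ be given by \eqref{eq:power}, and set
\[
 \kappa\coloneqq\frac{\gamma_3}{p-1}=\frac{\gamma_1\gamma_3}{\gamma_2-\gamma_1},
 \qquad
 K_*\coloneqq b^{-\frac1{p-1}}\biggl(\frac{p^{p/(p-1)}}{p-1}\biggr)^{\kappa}.
\]
\textup{(1)} Every system that satisfies Hypothesis~\ref{hyp} and has rate $\Theta$
satisfies \eqref{OBS} for each $r\in(0,\infty]$ with
\[
 C_\obs\le C_1\Bigl(\frac2{\abs E}\Bigr)^{1/r}
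 \max\Bigl\{1,\frac1{\abs E}\Bigr\}^{\frac\kappa r+\frac{\gamma_4}{p-1}}
 \exp\Bigl(\frac{K_*}{\abs E^{\kappa}}+\omega T\Bigr),
\]
where $C_1$ depends only on $M$, $\norm C_{E,\infty}$, and the constants $d_j,\gamma_j$.

\textup{(2)} There is a model system with rate $\Theta$, $d_0=1$, and $d_2=1+\ee$ such
that for all $T>0$ and $r\in(0,\infty]$, every constant in \eqref{OBS} with $E=[0,T]$
satisfies
\[
 C_\obs\ge T^{-1/r}\exp\bigl(K_*T^{-\kappa}\bigr).
\]
\end{thm}

Finally, the Dini condition with $\gamma_3=1$ remains necessary in the classical
situation of a self-adjoint semigroup and its spectral projections.

\begin{thm}\label{thm:sa}
Let $\Phi\colon[0,\infty)\to[0,\infty)$ be nondecreasing. Consider
$U(t,s)=\ee^{-(t-s)A}$ with a self-adjoint operator $A\ge0$ on a Hilbert space $X$, and
$C(t)=C\in\cL(X,Y)$ with
\begin{equation}\label{eq:SI}
 \norm x\le d_0\ee^{\Phi(\mu)}\norm{Cx}
 \quad\text{for all }\mu\ge0\text{ and }x\in\Ran\1_{[0,\mu]}(A).
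\end{equation}
If $\int_1^\infty\Phi(\mu)\mu^{-2}\dd\mu<\infty$, then \eqref{OBS} holds for all $T>0$,
all $E\subseteq[0,T]$ of positive measure, and all $r\in(0,\infty]$. If the integral
diverges, there is such a pair $(A,C)$ on $X=Y=\ell^2(\NN)$ for which \eqref{OBS} fails
for all $T$, $E$, and $r$.
\end{thm}

\subsection*{Discussion and extensions}

Two comments on the form of \eqref{UCP} are in order.

\begin{rem}\label{rem:ext}
(1) An uncertainty principle with cost $\ee^{\Phi(\mu)}$, where $\Phi$ is an increasing
bijection of $(0,\infty)$, takes the form \eqref{UCP} with $\lambda=\Phi(\mu)$. It is
also enough to have \eqref{UCP} and \eqref{DE} along a sequence $\nu_j\uparrow\infty$.
One then uses $P_{\nu_j}$ and $\Theta(\nu_j,\cdot)$ for $\lambda\in[\nu_j,\nu_{j+1})$,
and $P_{\nu_1}$ and $\Theta(\nu_1,\cdot)$ for $\lambda<\nu_1$, after enlarging $d_0$.
Theorem~\ref{thm:main} applies to the resulting rate.

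(2) The exceptional null set in \eqref{UCP} may depend on $\lambda$ but not on $x$.
In \cite{GS} the hypothesis is stated with an essential infimum for each $x$, and the
proof uses a common null set. For separable $X$ that statement is equivalent to ours, by
density. In general the independence of $x$ is needed. Indeed, take $X=\ell^2(\RR)$ with
standard basis $(e_a)_{a\in\RR}$, $U(t,s)e_a=e_{a+t-s}$, $P_\lambda=\id$, and let $C(t)$
project orthogonally onto $e_t^\perp$. Then each $x$ satisfies $C(t)x=x$ for almost every
$t$, but $C(t)U(t,0)e_0=0$ for all $t$.
\end{rem}

We next relate the theorems to previous work.

\begin{rem}
(1) With this reading of the uncertainty principle, Theorem~\ref{thm:power}\,(1) contains
\cite[Theorem~2.2]{GS}, and hence the results of \cite{BEP,BGST} unified there. The
explicit bound in \cite{GS} requires $r\ge1$ and that $E$ contain an interval up to a
null set. Both restrictions are removed. For
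$(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(1,2,1,0)$, the exponential constant in
\cite[Remark~3.1]{GS} is $12d_1^2/d_3$, whereas $K_*=4d_1^2/d_3$. The strongest blow-up
allowed in \cite[Remark~2.3]{GS} is $\exp(c\delta^{-\kappa})$, which should be compared
with \eqref{eq:loglog}.

(2) The factor $4$ just mentioned is the one obtained by Miller \cite{Miller} for
autonomous problems with $E=[0,T]$, see also \cite[Section~1.2]{LL}. What
Theorem~\ref{thm:power} adds is the extension to evolution families, all $\gamma_3$, and
all measurable $E$, together with the matching lower bound. For a class of degenerate
parabolic equations, bounds that depend on the time set only through its measure were
obtained in \cite[Section~5.1]{LW}.

(3) Duyckaerts and Miller \cite{DM} gave a logarithmic improvement of the strategy for
semigroups in Hilbert spaces, which was applied in \cite{HWW}. Xie
\cite[Section~4.1]{Xie} gave a sufficient criterion for self-adjoint semigroups with a
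general growth function in the spectral inequality. We therefore claim no novelty for the
first half of Theorem~\ref{thm:sa} with $E=[0,T]$. That observability can fail for
$\gamma_1=\gamma_2$ is known from the half-heat equation \cite{Koenig}. We are not aware
of an earlier characterization of the admissible rates.

(4) All necessity and optimality statements refer to classes of systems. An individual
system with a non-admissible rate may well be observable. Apart from
Theorem~\ref{thm:sa}, our examples are not self-adjoint and their projections need not
commute with the semigroup. We make no optimality claim under such additional assumptions.
\end{rem}

The following non-autonomous problem has $\gamma_1=\gamma_2$ up to a logarithm.

\begin{example}
Let $a(\eta)=\abs\eta\log^\beta(\ee+\abs\eta)$ with $\beta>0$, and let $U(t,s)$ be the
Fourier multiplier on $L^2(\RR^2)$ with symbol
$\exp(-\int_s^ta(\xi_2+\tau\xi_1)\dd\tau)$. This is the Kolmogorov-type equation
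$\partial_tu-x_2\partial_{x_1}u+a(D_{x_2})u=0$ in coordinates moving with the transport.
Let $C(t)=\1_{\Omega(t)}$, where $(t,x)\mapsto\1_{\Omega(t)}(x)$ is measurable. Assume
that for some $L,\rho>0$ and all $t\in E$, the set $\Omega(t)$ meets every translate of
$(0,L)^2$ in measure at least $\rho L^2$. By Kovrijkine's theorem \cite{Kov}, there are
$d_0,d_1>0$ such that $\norm f\le d_0\ee^{d_1R}\norm{\1_{\Omega(t)}f}$ for all $t\in E$,
$R>0$, and $f\in L^2(\RR^2)$ with Fourier support in $\{\abs\xi\le R\}$. So \eqref{UCP}
holds with the cutoff $P_\lambda$ to $\{\abs\xi\le\lambda/d_1\}$.

Let $\delta=t-s$ and $m=\max_{\tau\in[s,t]}\abs{\xi_2+\tau\xi_1}$. Then
$\abs{\xi_1}\le2m/\delta$ and $\abs{\xi_2}\le m+T\abs{\xi_1}$. Hence
$m\ge\delta\abs\xi/(3T+2)$, and $\abs{\xi_2+\tau\xi_1}\ge m/2$ on a subinterval of length
$\delta/4$. For $\abs\xi>\lambda/d_1$ and $\eps=1/(2d_1(3T+2))$ we get
\[
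 \int_s^ta(\xi_2+\tau\xi_1)\dd\tau
 \ge\frac\eps4\lambda\delta^2\log^\beta(\ee+\eps\lambda\delta)
 \ge d_3\lambda\delta^2\log^\beta(\ee+\lambda)-\log d_2
\]
with suitable $d_2,d_3$. For the last step, note that
$\log(\ee+\eps\lambda\delta)\ge\log(\ee+\eps\lambda^{1/3})$ if
$\delta\ge\lambda^{-2/3}$, and that $\lambda\delta^2\log^\beta(\ee+\lambda)$ is bounded
for the remaining $\delta\le T$. Theorem~\ref{thm:tests}\,(1) with $\gamma_3=2$ now gives
\eqref{OBS} for all $\beta>2$.
\end{example}

\section{Proof of Theorem~\ref{thm:main}}

We start from the one-step estimate \eqref{eq:step}, which is taken from the proof in
\cite{GS}. The telescoping sum and the density point used there, which go back to
\cite{Miller,PW}, are replaced by the following observation. A large trajectory with a
small observation must grow backwards in time, and it has to remain bounded. We keep track
of the fastest growth that can be forced in this way and then build a system that grows
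no faster.

Fix a dissipation rate $\Theta$, and let $c\ge0$ and $y>0$. A \emph{$c$-chain from $y$}
is a finite, possibly empty, sequence $(\lambda_n,\delta_n)_{0\le n<N}$ in $(0,\infty)^2$
whose \emph{levels}
\begin{equation}\label{eq:levels}
 y_0\coloneqq y,\qquad y_{n+1}\coloneqq y_n+\Theta(\lambda_n,\delta_n)-\lambda_n-c
\end{equation}
satisfy $\lambda_n\le y_n$ for $0\le n<N$. Its \emph{height} is $y_N$ and its
\emph{duration} is $\sum_{n<N}\delta_n$. Let $\cT_c(y,z)$ be the infimum of the durations
of all $c$-chains from $y$ with height at least $z$, where $\inf\emptyset=\infty$, and put
\[
 \cT_c(y)\coloneqq\sup_{z>0}\cT_c(y,z)\in[0,\infty].
\]
A $c$-chain from $y$ is also one from any $y'>y$, with all levels raised by $y'-y$. Thus
$\cT_c$ is nonincreasing. We abbreviate $\Theta_n\coloneqq\Theta(\lambda_n,\delta_n)$.

\begin{proposition}\label{prop:bounds}
\textup{(1)} Consider a system that satisfies Hypothesis~\ref{hyp} and has rate $\Theta$.
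Set $c_1\coloneqq\max\{d_0,(d_0\norm C_{E,\infty}+1)d_2\}$ and $c\coloneqq\log(2c_1)$. If
$\cT_c(y)\le\ell<\abs E$, then \eqref{OBS} holds for each $r\in(0,\infty]$ with
\[
 C_\obs=2c_1M\ee^{\omega T}(\abs E-\ell)^{-1/r}\ee^y.
\]
\textup{(2)} For every $c\ge0$ there is a model system with rate $\Theta$, $d_0=1$, and
$d_2=\ee^c+\ee$ with the following property. Whenever $\cT_c(y)>T$ and $r\in(0,\infty]$,
every constant in \eqref{OBS} with $E=[0,T]$ satisfies $C_\obs\ge T^{-1/r}\ee^y$.
\end{proposition}

\begin{proof}
(1) Fix $x_0\in X$ and write $F(t)=\norm{U(t,0)x_0}$ and $G(t)=\norm{C(t)U(t,0)x_0}$. Let
$\lambda>0$. For almost every $t\in E$, the vector $x=U(t,0)x_0$ satisfies by \eqref{UCP}
\[
 \norm x\le d_0\ee^\lambda\bigl(G(t)+\norm C_{E,\infty}\norm{x-P_\lambda x}\bigr)
 +\norm{x-P_\lambda x}.
\]
Since $x=U(t,s)U(s,0)x_0$, estimate \eqref{DE} gives for these $t$ and all $s\in[0,t)$
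\begin{equation}\label{eq:step}
 F(t)\le c_1\ee^\lambda\bigl(G(t)+\ee^{-\Theta(\lambda,t-s)}F(s)\bigr).
\end{equation}

Let $\eta>(\abs E-\ell)^{-1/r}\norm G_{L^r(E)}$. The set
$E'=\{t\in E:G(t)\le\eta\}$ has measure greater than $\ell$. This follows from
Chebyshev's inequality if $r<\infty$ and is clear if $r=\infty$. It suffices to find one
$t\in E'$ with $F(t)<2c_1\ee^y\eta$, because $F(T)\le M\ee^{\omega T}F(t)$ and $\eta$ can
be decreased to its lower bound.

Suppose that $F\ge2c_1\ee^y\eta$ on $E'$, and let $z>0$. Since $\cT_c(y)<\abs{E'}$, there
is a $c$-chain $(\lambda_n,\delta_n)_{0\le n<N}$ from $y$ with height at least $z$ and
duration less than $\abs{E'}$. Remove from $E'$ a null set outside of which
\eqref{eq:step} holds for each of these $\lambda_n$. Proposition~\ref{prop:times} provides
points $t_0>\dots>t_N$ in the remaining set with $t_n-t_{n+1}\ge\delta_n$. We claim that
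\[
 F(t_n)\ge2c_1\ee^{y_n}\eta,\qquad 0\le n\le N.
\]
This is true for $n=0$. If it holds for some $n<N$, then \eqref{eq:step}, the
monotonicity of $\Theta$, and $\lambda_n\le y_n$ yield
\[
 2c_1\ee^{y_n}\eta\le c_1\ee^{y_n}\eta+c_1\ee^{\lambda_n-\Theta_n}F(t_{n+1}).
\]
Hence $F(t_{n+1})\ge\ee^{y_n+\Theta_n-\lambda_n}\eta=2c_1\ee^{y_{n+1}}\eta$, which proves
the claim. In particular $F(t_N)\ge\ee^z\eta$. As $z$ was arbitrary, this contradicts
$F\le M\ee^{\omega T}\norm{x_0}$.

(2) First fix $y,L>0$ with $L<\cT_c(y)$, and choose $z$ with $\cT_c(y,z)>L$. For
$\sigma\in[0,L]$ let $h(\sigma)$ be the supremum of the heights of all $c$-chains from $y$
with duration at most $L-\sigma$. Then $h$ is nonincreasing and $y\le h\le z$. Moreover,
\begin{equation}\label{eq:profile}
 h(\sigma-\delta)\ge h(\sigma)+\Theta(\lambda,\delta)-\lambda-c
 \qquad\text{for }0<\delta\le\sigma\le L,\quad0<\lambda<h(\sigma),
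\end{equation}
since the step $(\lambda,\delta)$ can be appended to every chain of height greater than
$\lambda$. As $\Theta(z,0+)\le0$ and $\Theta(z,L)<\infty$, there is $R>0$ with
\begin{equation}\label{eq:R}
 \Theta(z,\delta)\le1+R\delta\qquad\text{for }0<\delta\le L.
\end{equation}

On $X=L^2((0,L);\CC^2)$ define
\[
 (S(\delta)x)(\sigma)\coloneqq
 \begin{cases}
  \diag\bigl(\ee^{h(\sigma)-h(\sigma-\delta)},\ee^{-R\delta}\bigr)x(\sigma-\delta),
   &\sigma>\delta,\\
  0,&\sigma\le\delta,
 \end{cases}
\]
and $(Cx)(\sigma)\coloneqq\diag(\ee^{-h(\sigma)},1)x(\sigma)$. Encoding time dependence
in a shift variable is an idea of Howland \cite{Howland}. The first component of $S$ is
the right shift conjugated with the bounded invertible multiplication by $\ee^h$, and the
second one is a damped right shift. So $S$ is a strongly continuous semigroup. It is
contractive because $h$ is nonincreasing.

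Let $P_\lambda$ act pointwise in $\sigma$. Where $h(\sigma)\le\lambda$ it is the
identity, and elsewhere it is the orthogonal projection onto the span of
$(\sqrt{1-\ee^{-2\lambda}},\ee^{-\lambda})$. In both cases every $v\in\CC^2$ in its range
satisfies $\abs{\diag(\ee^{-h(\sigma)},1)v}\ge\ee^{-\lambda}\abs v$. This is \eqref{UCP}
with $d_0=1$.

The function $(\id-P_\lambda)S(\delta)x$ vanishes at $\sigma$ unless $\sigma>\delta$ and
$\lambda<h(\sigma)\le z$. At such points, $\id-P_\lambda$ maps $v\in\CC^2$ to a vector of
length at most $\ee^{-\lambda}\abs{v_1}+\abs{v_2}$. By \eqref{eq:profile} and
\eqref{eq:R},
\begin{align*}
 \abs{((\id-P_\lambda)S(\delta)x)(\sigma)}
 &\le\bigl(\ee^{-\lambda+h(\sigma)-h(\sigma-\delta)}+\ee^{-R\delta}\bigr)
  \abs{x(\sigma-\delta)}\\
 &\le(\ee^c+\ee)\,\ee^{-\Theta(\lambda,\delta)}\abs{x(\sigma-\delta)}.
\end{align*}
Integration gives \eqref{DE} for all $\delta=t-s>0$.

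For $T<L$ put $\eps=L-T$ and $x_0=\eps^{-1/2}\1_{(0,\eps)}(\ee^h,0)$. Then
$S(t)x_0=\eps^{-1/2}\1_{(t,t+\eps)}(\ee^h,0)$ for $t\in[0,T]$. Thus $\norm{CS(t)x_0}=1$ on
$[0,T]$ and $\norm{S(T)x_0}\ge\ee^y$, which forces $C_\obs\ge T^{-1/r}\ee^y$.

Finally, take the orthogonal sum of these systems over all pairs $(y,L)$ of positive
rationals with $L<\cT_c(y)$. It is a model system with the same $d_0$ and $d_2$. If
$\cT_c(y)>T$, then it contains a summand $(y',L)$ with $L>T$ for every rational
$y'\in(0,y)$, and the assertion follows as $y'\uparrow y$. If there are no such pairs,
then $\cT_c=0$, and we may take $X=\CC$ and $S(t)=C=P_\lambda=\id$.
\end{proof}

The next lemma is what excludes a positive minimal time.

\begin{lemma}\label{lem:zero}
If $\cT_c(y)<\infty$ for some $y>0$, then $\cT_c(y')\to0$ as $y'\to\infty$.
\end{lemma}

\begin{proof}
Let $\tau=\cT_c(y)$ and $\eps\in(0,1)$. Choose $z>y$ with $\cT_c(y,z)>\tau-\eps$, and set
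$z^*=z+\max\{\Theta(z,\tau+1),0\}$. Given $Z\ge z$, take a $c$-chain from $y$ with height
at least $Z$ and duration less than $\tau+\eps$. Let $m\ge1$ be the first index with
$y_m\ge z$. Since $\lambda_{m-1}\le y_{m-1}<z$ and $\delta_{m-1}<\tau+1$, we have
$y_m\le z^*$. The first $m$ steps have duration greater than $\tau-\eps$. The remaining
ones therefore form a $c$-chain from $z^*$ with height at least $Z$ and duration less than
$2\eps$. As $z^*$ does not depend on $Z$, we obtain $\cT_c(z^*)\le2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (a) implies (b). Assume (b) and let $j\in\NN$. The model system of
Proposition~\ref{prop:bounds}\,(2) with $c=j$ satisfies \eqref{OBS} with $r=\infty$ for
some $T$. Hence $\cT_j(y)\le T$ as soon as $\ee^y>C_\obs$. By Lemma~\ref{lem:zero} there
are $0<z_1<z_2<\dots$ with $\cT_j(z_j)<2^{-j}$. For each $j$ choose a $j$-chain from $z_j$
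with height at least $z_{j+1}$ and duration less than $2^{-j}$. None of these chains is
empty. Concatenate them to a sequence $(\lambda_n,\delta_n)_{n\ge0}$, and let $j(n)$ be
the number of the chain containing step $n$. Then $\sum_n\delta_n\le1$, and
\eqref{eq:levels} gives
\[
 \lambda_n\le z_1+\sum_{k<n}\bigl(\Theta_k-\lambda_k-j(k)\bigr),
 \quad\text{so that}\quad
 \sum_{k<n}(\Theta_k-\lambda_{k+1})\ge\lambda_0-z_1+\sum_{k<n}j(k).
\]
Since $j(k)\to\infty$, this proves (c).

Now assume (c), let $c\ge0$, and put $s_n=\sum_{k<n}(\Theta_k-\lambda_k-c)$. By
\eqref{LR},
\[
 s_n-\lambda_n=\sum_{k<n}(\Theta_k-\lambda_{k+1}-c)-\lambda_0\longrightarrow\infty.
\]
For each $m\ge0$ the number $y=\max_{n\ge m}(\lambda_n-s_n+s_m)$ is therefore finite and
positive. The sequences $(\lambda_n,\delta_n)_{m\le n<N}$ are $c$-chains from $y$, and
their heights $y+s_N-s_m$ tend to infinity with $N$. Thus
$\cT_c(y)\le\sum_{n\ge m}\delta_n$. Given a system with rate $\Theta$, we take $c$ as in
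Proposition~\ref{prop:bounds}\,(1) and $m$ so large that this sum is less than $\abs E$.
This yields (a).
\end{proof}

\section{Proofs of Theorems~\ref{thm:tests}, \ref{thm:power}, and~\ref{thm:sa}}

Throughout this section we write $\gamma=\gamma_3$.

\begin{proof}[Proof of Theorem~\ref{thm:tests}]
We begin with necessity. Let $\Theta$ be admissible. The last part of the preceding proof,
with $c=1$ and $m=0$, gives an infinite sequence of steps with $\sum_n\delta_n<\infty$ and
levels satisfying $\lambda_n\le y_n$ and $y_n\to\infty$. Delete all steps with
$y_{n+1}\le y_n$. This can only raise the levels of the other steps, of which there are
infinitely many. After renumbering,
\begin{equation}\label{eq:inf}
 \lambda_n\le y_n<y_{n+1}=y_n+\Theta_n-\lambda_n-1,\qquad y_n\to\infty,\qquad
 \sum_n\delta_n<\infty.
\end{equation}
We have $\Theta_n>1$ and $\delta_n\to0$, so the definition of a dissipation rate forces
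$\lambda_n\to\infty$. Dropping finitely many steps, we may assume that $\lambda_n\ge\ee$
and $\delta_n\le1$ for all $n$.

In case (1), let $w_*(z)=\inf_{1\le\lambda\le z}w(\lambda)$. This function is
nonincreasing and at most $w$. By \eqref{eq:inf} and the monotonicity of $\Psi$,
\[
 \int_{y_n}^{y_{n+1}}w_*(z)\dd z\le\int_{\lambda_n}^{\Theta_n}w_*(z)\dd z
 \le\int_0^{\Theta_n}\frac{z^{1/\gamma-1}}{\Psi(\lambda_n)^{1/\gamma}}\dd z
 =\gamma\Bigl(\frac{\Theta_n}{\Psi(\lambda_n)}\Bigr)^{1/\gamma}\le\gamma\delta_n.
\]
Summation gives \eqref{eq:dini}.

In case (2), let $H=\ee+1/g+\log B$, a nonincreasing function. From $\Theta_n>\lambda_n$
we get $1/g(\delta_n)\le y_n^{p-1}$ and $\log B(\delta_n)\le g(1)y_n^p$. As $y_n\ge\ee$,
both $H(\delta_n)$ and $y_{n+1}$ are at most $(2+g(1))y_n^p\le y_n^{p'}$, where
$p'=p+\log(2+g(1))$. Hence $\log\log H(\delta_n)\le K(n+1)$ for some $K>0$ and all $n$.
The set where $\log\log H>K(n+1)$ is thus contained in $(0,\delta_n)$, and
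\[
 \int_0^1\log\log H(\delta)\dd\delta\le K\Bigl(1+\sum_n\delta_n\Bigr)<\infty.
\]

We turn to sufficiency. Assume \eqref{eq:dini}. Then $\sum_j2^jw_*(2^j)<\infty$. Since
$w$ has a positive lower bound on each compact subset of $[1,\infty)$, we can pick
$\nu_j\in[1,2^j]$ with $w(\nu_j)\le2w_*(2^j)$, and necessarily $\nu_j\to\infty$. Put
\[
 \eps_j\coloneqq\bigl(4\nu_j/\Psi(\nu_j)\bigr)^{1/\gamma}=4^{1/\gamma}\nu_jw(\nu_j).
\]
The growth assumption gives $\gamma_4\log_+(1/\eps_j)=o(\nu_j)$, so there is $j_0$ with
$\Theta(\nu_j,\eps_j)\ge3\nu_j$ for $j\ge j_0$. Let $(\lambda_n,\delta_n)_{n\ge0}$ list
the pairs $(\nu_j,\eps_j)$, $j\ge j_0$, in order, each one repeated
$\lceil2^j/\nu_j\rceil\le2^{j+1}/\nu_j$ times. Then
$\sum_n\delta_n\le4^{1+1/\gamma}\sum_j2^jw_*(2^j)<\infty$. If step $n$ is a copy of the
$j$-th pair, then $\sum_{k<n}\lambda_k\ge2^j-2^{j_0}\ge\lambda_n-2^{j_0}$. Consequently,
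\[
 \sum_{k<n}(\Theta_k-\lambda_{k+1})\ge2\sum_{k<n}\lambda_k-\lambda_n
 \ge\sum_{k<n}\lambda_k-2^{j_0},
\]
and \eqref{LR} follows because $\lambda_k\to\infty$.

Finally, assume \eqref{eq:loglog}. Fix $q\in(1,p)$ and set
\[
 \delta_n\coloneqq2^{-n}+\abs[\big]{\{\delta\in(0,1):\log\log H(\delta)>n\log q\}},
 \qquad\lambda_n\coloneqq\exp\Bigl(\frac{2q^n}{p-q}\Bigr).
\]
The $\delta_n$ are summable by \eqref{eq:loglog}. For large $n$ we have $\delta_n<1$, and
then $H(\delta_n)\le\exp(q^n)$ by monotonicity. Since
$\lambda_n^p=\lambda_{n+1}\exp(2q^n)$, this gives
$\Theta_n\ge(\lambda_{n+1}-1)\exp(q^n)$. Thus $\Theta_n-\lambda_{n+1}\to\infty$, which
implies \eqref{LR}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
We have $p\kappa=\kappa+\gamma$, and the definition of $K_*$ means that
\begin{equation}\label{eq:Kstar}
 \frac1{bK_*^{p-1}}=p^{-\kappa}\Bigl(1-\frac1p\Bigr)^\gamma
 =\max_{0\le\zeta\le1}\zeta^\kappa(1-\zeta)^\gamma.
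\end{equation}

(1) Let $c$ be as in Proposition~\ref{prop:bounds}\,(1) and $0<\ell<\abs E$. Set
$a=K_*\ell^{-\kappa}$, $q=p^\kappa$,
\[
 D\coloneqq\frac1{p-1}\Bigl(c+\gamma_4\Bigl(\log_+\frac1\ell+\log\frac p{p-1}
 +\frac1\kappa\Bigr)\Bigr),
\]
and
\[
 \lambda_n\coloneqq(a+D)q^n,\qquad\delta_n\coloneqq\ell\Bigl(1-\frac1p\Bigr)p^{-n}.
\]
Then $\sum_n\delta_n=\ell$. By \eqref{eq:Kstar} and Bernoulli's inequality,
\[
 b\lambda_n^p\delta_n^\gamma=(1+D/a)^paq^{n+1}\ge\lambda_{n+1}+(p-1)Dq^{n+1}.
\]
Since $n\log p\le q^n/\kappa$, we also have $c+\gamma_4\log_+(1/\delta_n)\le(p-1)Dq^n$.
Hence $\Theta_n-c\ge\lambda_{n+1}$. By induction, the levels \eqref{eq:levels} starting
from $y_0=a+D$ satisfy $y_n\ge\lambda_n$ for all $n$. As $\lambda_n\to\infty$, this shows
$\cT_c(a+D)\le\ell$. Proposition~\ref{prop:bounds}\,(1) gives \eqref{OBS} with
\[
 C_\obs=2c_1M\ee^{\omega T}(\abs E-\ell)^{-1/r}\ee^D\exp(K_*\ell^{-\kappa}).
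\]
Choose $\ell=(1-\theta)\abs E$ with $\theta=\frac12\min\{1,\abs E^\kappa\}$. By convexity
$(1-\theta)^{-\kappa}\le1+2^{\kappa+1}\theta$, so that
$\ell^{-\kappa}\le\abs E^{-\kappa}+2^\kappa$. Moreover, $\ell\ge\abs E/2$ shows that
$\ee^D$ is at most a constant times $\max\{1,1/\abs E\}^{\gamma_4/(p-1)}$. This is the
asserted bound.

(2) Consider one step of a $0$-chain, and suppose that $y_n\le K_*t^{-\kappa}$ for some
$t>\delta_n$. The function $\lambda\mapsto y_n-\lambda+b\lambda^p\delta_n^\gamma$ is
convex on $[0,y_n]$, so $y_{n+1}\le\max\{y_n,by_n^p\delta_n^\gamma\}$. With
$\zeta=1-\delta_n/t$, formula \eqref{eq:Kstar} yields
\[
 by_n^p\delta_n^\gamma\le bK_*^{p-1}\zeta^\kappa(1-\zeta)^\gamma\,K_*(t-\delta_n)^{-\kappa}
 \le K_*(t-\delta_n)^{-\kappa}.
\]
Hence $y_{n+1}\le K_*(t-\delta_n)^{-\kappa}$. By induction, a $0$-chain from
$K_*L^{-\kappa}$ with duration at most $L'<L$ has height at most $K_*(L-L')^{-\kappa}$.
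Therefore $\cT_0(K_*L^{-\kappa})\ge L$ for every $L>0$. It remains to apply
Proposition~\ref{prop:bounds}\,(2) with $c=0$ and to let $L\downarrow T$.
\end{proof}

The counterexample in the next proof is modelled on the classical fact that a pure birth
process with rates $\mu_n$ does not explode if $\sum_n1/\mu_n=\infty$, see
\cite[Chapter~XVII]{Feller}. No probability theory is needed, however.

\begin{proof}[Proof of Theorem~\ref{thm:sa}]
Suppose first that the integral converges. The function
\[
 \tilde\Phi(\mu)\coloneqq\sqrt\mu+\int_\mu^{\mu+1}\Phi(\nu)\dd\nu-\int_0^1\Phi(\nu)\dd\nu
\]
is an increasing bijection of $[0,\infty)$ with
$\Phi(\mu)-\Phi(1)\le\tilde\Phi(\mu)\le\sqrt\mu+\Phi(\mu+1)$. Let $\Psi$ be its inverse.
With $P_\lambda=\1_{[0,\Psi(\lambda)]}(A)$, the system has rate $\Psi(\lambda)\delta$. By
Tonelli's theorem,
\[
 \int_1^\infty\frac{\dd\lambda}{\Psi(\lambda)}
 =\int_1^\infty\!\!\int_{\Psi(\lambda)}^\infty\frac{\dd\mu}{\mu^2}\dd\lambda
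 \le\int_{\Psi(1)}^\infty\frac{\tilde\Phi(\mu)}{\mu^2}\dd\mu<\infty,
\]
so Theorem~\ref{thm:tests}\,(1) applies.

Now suppose that the integral diverges. Put $N_{-1}=0$, and for $k\ge0$ let
$N_k=\lfloor\Phi(2^k)/7\rfloor$ and $n_k=N_k-N_{k-1}$. Then $\sum_kN_k2^{-k}=\infty$. Let
$\mu_1<\mu_2<\dots$ enumerate the points $2^k(1+i/n_k)$ with $k\ge0$ and $0\le i<n_k$.
Exactly $N_k$ of them lie below $2^{k+1}$, and
\begin{equation}\label{eq:div}
 \sum_n\frac1{\mu_n}\ge\sum_kn_k2^{-k-1}=\sum_kN_k2^{-k-2}=\infty.
\end{equation}
Let $A=\diag(\mu_n)$ on $\ell^2(\NN)$. Define upper triangular matrices $V$ and $W$ with
unit diagonal by
\[
 V_{ij}\coloneqq\prod_{m=i}^{j-1}\frac{\mu_m}{\mu_m-\mu_j},\qquad
 W_{ij}\coloneqq\prod_{m=i+1}^{j}\frac{\mu_{m-1}}{\mu_m-\mu_i},\qquad i\le j.
\]

Let $N\ge1$ be one of the numbers $N_k$. By construction, $\mu_{m+1}/\mu_m\ge1+1/(2N)$ for
$m<N$. For $i<j\le N$ this gives $\mu_j/\mu_i\ge1+(j-i)/(2N)$, that is,
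$\mu_j/(\mu_j-\mu_i)\le(2N+j-i)/(j-i)$. Therefore
\begin{equation}\label{eq:VW}
 \abs{V_{ij}},\ \abs{W_{ij}}\le\binom{2N+j-i}{j-i}\le8^N,\qquad i\le j\le N.
\end{equation}
We identify $\CC^N$ with the span of the first $N$ basis vectors, which is invariant under
upper triangular matrices. Define $Q$ on $\CC^N$ by
$(Q\varphi)_i=\mu_i(\varphi_i-\varphi_{i+1})$, where $\varphi_{N+1}=0$. The identities
\[
 (\mu_i-\mu_j)V_{ij}=\mu_iV_{i+1,j},\qquad(\mu_j-\mu_i)W_{ij}=\mu_{j-1}W_{i,j-1},
 \qquad i<j,
\]
show that $QV=VA$ and $WQ=AW$ on $\CC^N$. So $WV$ commutes with $A$ and is diagonal, which
means that $W=V^{-1}$ on $\CC^N$.

Let $N(j)=\min\{N_k:N_k\ge j\}$, and set
\[
 C\coloneqq D_1VD_2,\qquad D_1\coloneqq\diag(2^{-i}),\qquad D_2\coloneqq\diag(16^{-N(j)}).
\]
By \eqref{eq:VW} we have $\abs{C_{ij}}\le2^{-i-j}$, so $C$ is bounded on $\ell^2(\NN)$.
Its restriction to $\CC^N$, $N=N_k$, has the inverse $D_2^{-1}WD_1^{-1}$, whose norm is at
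most
\[
 16^N\cdot N8^N\cdot2^N\le\ee^{7N}\le\ee^{\Phi(2^k)}.
\]
The range of $\1_{[0,\mu]}(A)$ lies in $\CC^{N_k}$ for $\mu\in[2^k,2^{k+1})$ and is
trivial for $\mu<1$. Thus \eqref{eq:SI} holds with $d_0=1$.

For $N=N_k$ let $\varphi=(1,\dots,1)\in\CC^N$ and $x_0=D_2^{-1}W\varphi$. Then
$C\ee^{-tA}x_0=D_1\ee^{-tQ}\varphi$. With respect to the maximum norm, $\mu_N\id-Q$ has
norm at most $\mu_N$, so $\ee^{-tQ}$ is a contraction in that norm. Hence
$\norm{C\ee^{-tA}x_0}\le1$ for all $t\ge0$. On the other hand, $W_{1j}\ge\mu_1/\mu_j$, and
the first coordinate gives
\[
 \norm{\ee^{-TA}x_0}\ge\ee^{-T\mu_1}\sum_{j=1}^N\frac{\mu_1}{\mu_j}.
\]
By \eqref{eq:div} this tends to infinity with $k$. So \eqref{OBS} fails for all $T$, $E$,
and $r$.
\end{proof}

\appendix
\section{Points with prescribed gaps in a measurable set}

The following elementary fact takes the place of the density point argument of
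\cite{PW,GS}. A related selection of times by measure is used in \cite[Section~5.1]{LW}.

\begin{proposition}\label{prop:times}
Let $E\subseteq[0,T]$ be measurable, and let $\delta_0,\dots,\delta_{N-1}>0$ satisfy
$\sum_{n<N}\delta_n<\abs E$. Then there are $t_0>\dots>t_N$ in $E$ with
$t_n-t_{n+1}\ge\delta_n$ for $0\le n<N$.
\end{proposition}

\begin{proof}
Choose a compact set $K\subseteq E$ with $\abs K>\sum_{n<N}\delta_n$. Put $t_0=\max K$ and
$t_{n+1}=\max\{t\in K:t\le t_n-\delta_n\}$. To see that this is possible, suppose that
$t_0,\dots,t_n$ have been defined and $n<N$. Every point of $K$ above $t_n-\delta_n$ lies
in $\bigcup_{k\le n}(t_k-\delta_k,t_k]$. This union has measure less than $\abs K$, so the
compact set defining $t_{n+1}$ is not empty.
\end{proof}

\end{document}
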